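\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,stmaryrd}

\newcommand{\EL}{\mathcal{EL}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\name}[1]{\mathsf{#1}}
\newcommand{\Sub}{\mathrm{Sub}}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\cl}{\mathrm{cl}}
\spnewtheorem{fact}{Fact}{\bfseries}{\itshape}
\spnewtheorem*{claimproof}{Proof of Claim}{\itshape}{\normalfont}

\begin{document}
\title{Contrast by Analogy: Deciding Contrastive Explanations in $\EL$ via Word Equations with Kleene Star}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Contrast by Analogy}
\institute{}
\maketitle

\begin{abstract}
A contrastive explanation says why a description logic knowledge base entails a fact but not a foil. Mahmood et al.\ compare the reasons for the two modulo the renaming of one individual or one concept name, and they leave the computation of explanations for concept foils as a challenge. Parallel reasons may differ in several names, and a role on one side may correspond to a chain of roles on the other. We therefore compare reasons modulo an \emph{analogy}, which renames individuals and concept names and replaces roles by role chains of any length. For $\EL$ knowledge bases with arbitrary TBoxes and atomic facts and foils, we prove that it is decidable whether a set of assertions is the difference between fact and foil under some analogy. Hence minimal differences are computable.

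The core is a theorem on words. Satisfiability of word equations remains decidable with positive membership constraints whose regular expressions \emph{contain the variables}, also under the Kleene star. This is a common generalization of Makanin's theorem and of the decidability of linear equations with divisibility constraints, the latter of which we use. The problem on words also reduces back to the explanation problem. Finally, the explanation problem becomes undecidable if concept names may be replaced by complex concepts, if role inclusions are allowed, or if the analogy must make every assertion of the given set indispensable.

\keywords{Description logic \and Contrastive explanations \and Analogy \and Word equations \and Decidability}
\end{abstract}

\section{Introduction}

Entailments of a description logic (DL) knowledge base (KB) are commonly explained by justifications, that is, by minimal sets of axioms from which they follow. Lipton~\cite{Lipton} argued that an inquirer usually has an alternative in mind and asks why a \emph{fact} $P$ holds rather than a \emph{foil} $Q$. A good answer names a cause of $P$ whose \emph{corresponding} event is absent from the history of $Q$.

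Mahmood, Sharma, Ngonga Ngomo and Tiwari~\cite{MSNT} turn this idea into a definition of contrastive explanations (CEs) for DLs. They contrast a fact $C(a)$ with an entity foil $C(b)$ or a concept foil $D(a)$. Two axioms correspond if one arises from the other by renaming $a$ to $b$, or $C$ to $D$, and an explanation is preferred when the two reasons correspond closely. For entity foils, they obtain explanations by renaming a justification of the fact. Computing explanations for concept foils is left as a challenge. One obstacle is that renaming $C$ alone need not carry a reason for $C$ to a reason for $D$, as the following variant of their running example shows.

\begin{example}\label{ex:intro}
Bob counts as a theorist because he publishes in a theoretical area. One counts as an AI expert by being a member of a group that works in an AI area. Asked why Bob is a theorist rather than an AI expert, we would like to answer: he publishes in mathematics, but he is not known to belong to a group that works in machine learning. This answer matches theory with AI, mathematics with machine learning, and the role ``publishes in'' with the chain ``member of, works in''. \qed
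\end{example}

The correspondence is thus part of what has to be found. We call it an \emph{analogy}, and we ask for an analogy under which little of the fact's justification is missing for the foil. There are infinitely many candidates, since role chains have no length bound. Moreover, the assumed assertions add paths with unknown labels to the ABox. These paths may form cycles, and other unknown chains may wind around them any number of times.

The search therefore leads to constraints on unknown words such as
\[
xcy=ycx,\qquad z\in (xy+cx)^*\,y,\qquad zx\in y^*,
\]
where $c$ is a letter and all occurrences of a variable receive the same value. The algorithms of Makanin~\cite{Makanin} and Schulz~\cite{Schulz} handle equations and regular expressions \emph{without} variables. The case with variables is of a different nature: over a single letter, $x\in y^*$ already says that $|y|$ divides $|x|$. We show that it is nevertheless decidable. Our contributions are the following.
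\begin{itemize}
\item We define CEs modulo analogy, for entity and concept foils alike.
\item We prove that satisfiability of finite sets of word equations and positive membership constraints with variables is decidable, in elementary time (Theorem~\ref{thm:words} and Corollary~\ref{cor:words}).
\item For $\EL$ KBs and atomic facts and foils, we deduce that differences under analogy can be recognized and minimal ones computed (Theorem~\ref{thm:dl}). A converse reduction shows that this requires the full theorem on words (Theorem~\ref{thm:converse}).
\item We prove undecidability for three variations: complex concepts as substitutes, role inclusions, and an irredundancy condition on the analogy (Theorem~\ref{thm:undec}).
\end{itemize}
After discussing related work, we fix notation in Section~\ref{sec:prelim} and define our explanations in Section~\ref{sec:analogy}. Section~\ref{sec:words} proves the theorem on words and uses no DL. Section~\ref{sec:properties} draws the consequences for explanations, and Section~\ref{sec:conclusion} lists open questions.

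\subsubsection{Related Works.}
Besides \cite{MSNT}, the closest work on CEs is by Koopmann et al.~\cite{KMNT}. They instantiate one ABox pattern for both fact and foil, so individuals vary while concepts and roles stay fixed. Viewing an analogy as a structure-preserving map goes back to Gentner~\cite{Gentner}, and Bail et al.~\cite{BPS} compare given justifications up to renaming and replacement of subexpressions. Unification and disunification in $\EL$~\cite{BM,BBM12,BBM16} search for substitutes of concept names but leave roles unchanged.

Word equations are decidable~\cite{Makanin}, also with ordinary regular constraints~\cite{Schulz} and in polynomial space~\cite{Plandowski,Jez,DJP}. Many extensions are undecidable~\cite{BS,DGHMN}. Regular expressions with variables have been studied as language descriptions~\cite{CY,BRL}. For expressions with back-references, where a variable may be redefined in every iteration, emptiness of intersection is undecidable~\cite{CN}. We know of no earlier decision procedure for the constraints of Corollary~\ref{cor:words}, even for word equations together with the predicate $x\in y^*$.

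The outline of our proof comes from recompression~\cite{Jez,DJP}: remove the ends of the variables, group what remains into new letters, and stay within a finite set of instances. The size analysis of recompression counts occurrences of variables, and under a star their number is unbounded. Our main new step is a choice of cuts whose cost does not depend on that number (Lemma~\ref{lem:complete}). The separate treatment of periodic and non-periodic windows is familiar from synchronizing sets~\cite{KK}. Expressing the weights of parametric cycles by divisibility follows Haase et al.~\cite{HKOW}. Our undecidability proofs obtain squares from least common multiples, an idea of Robinson~\cite{Robinson} that was applied to parametric automata in~\cite{GHOW}.

\section{Preliminaries}\label{sec:prelim}

$\EL$ concepts are given by $E::=\top\mid A\mid E\sqcap E\mid\exists r.E$, where $A$ is a concept name and $r$ is a role name. A KB $\calK=\calT\cup\calA$ consists of a finite TBox $\calT$ of inclusions $E\sqsubseteq F$ and a finite ABox $\calA$ of assertions $E(a)$ and $r(a,b)$. The semantics is the usual one~\cite{BBL}. A \emph{role chain} is a non-empty word $w=r_1\cdots r_k$ of role names. We write $\exists w.E$ for $\exists r_1.\cdots\exists r_k.E$. An interpretation $\calI$ satisfies the \emph{chain assertion} $w(a,b)$ if $(a^\calI,b^\calI)\in r_1^\calI\circ\dots\circ r_k^\calI$.

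A \emph{justification} for $P$ in $\calK$ is a subset-minimal $\calJ\subseteq\calK$ with $\calJ\models P$. A \emph{contrastive question} (CQ) is a pair $(P,Q)$ of assertions over the names of $\calK$ such that $\calK\models P$ and $\calK\not\models Q$. Throughout, CQs are \emph{atomic}: $P=C(a)$ and $Q=D(b)$ for concept names $C,D$. The CQ is an entity contrast if $C=D$, and a concept contrast if $a=b$.

\subsubsection{Words and Arithmetic.}
The \emph{positions} of a word $w$ are $0,\dots,|w|$, and $w[i,j)$ is the factor between positions $i$ and $j$. A word is \emph{$\ell$-periodic} if it is a prefix of $uuu\cdots$ for some $u$ with $1\le|u|\le\ell$. Factors of $\ell$-periodic words are $\ell$-periodic. We use three published results.

\begin{fact}[Fine and Wilf~\cite{FW}]\label{fact:fw}
A word of length at least $p+q$ with periods $p$ and $q$ has period $\gcd(p,q)$. Consequently, if $uv$ and $vw$ are $\ell$-periodic and $|v|\ge2\ell$, then $uvw$ is $\ell$-periodic.
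\end{fact}

\begin{fact}[Bel'tyukov~\cite{Beltyukov}, Lipshitz~\cite{Lipshitz}, Lechner et al.~\cite{LOW}]\label{fact:div}
The existential theory of the natural numbers with $0$, $1$, addition and divisibility is decidable in nondeterministic exponential time.
\end{fact}

\begin{fact}[Matiyasevich~\cite{Matiyasevich}]\label{fact:h10}
It is undecidable whether a finite set of equations of the forms $x=1$, $x+y=z$ and $y=x^2$ has a solution in the positive integers.
\end{fact}

Fact~\ref{fact:h10} is Hilbert's tenth problem, with products eliminated by the identity $(x+y)^2=x^2+2xy+y^2$.

\section{Contrastive Explanations by Analogy}\label{sec:analogy}

Along with a KB $\calK$ and a CQ $(P,Q)$, the inquirer specifies a possibly empty set of \emph{rigid} names, which must keep their meaning.

\begin{definition}[Analogy]\label{def:analogy}
An \emph{analogy} for $(P,Q)$ in $\calK$ is a map $\theta$ that sends each individual name of $\calK$ to an individual name of $\calK$, each concept name of $\calK$ to a concept name of $\calK$, and each role name of $\calK$ to a chain of role names of $\calK$. It must fix all rigid names and satisfy $\theta(P)=Q$, where $\theta$ is applied to axioms name by name.
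\end{definition}

\begin{definition}[Difference]\label{def:ce}
An \emph{analogical CE} for $(P,Q)$ in $\calK$ is a triple $\langle\calJ,\theta,\calH\rangle$ of a justification $\calJ$ for $P$, an analogy $\theta$, and a set $\calH\subseteq\calJ\cap\calA$ such that
\[
\calK\cup\theta(\calH)\models\theta(\calJ).
\]
A set $\calH$ is a \emph{difference} for $(P,Q)$ if it occurs in some analogical CE.
\end{definition}

The explanation reads: $P$ holds because of $\calH$, and if the corresponding assertions $\theta(\calH)$ held, then $Q$ would follow by the same argument. The next proposition supports this reading.

\begin{proposition}\label{prop:basic}
Let $\langle\calJ,\theta,\calH\rangle$ be an analogical CE for $(P,Q)$. Then $\calK\cup\theta(\calH)\models Q$. If $\calH$ is a subset-minimal difference, then the CE is \emph{irredundant}, meaning that $\calK\cup\theta(\calH\setminus\{\alpha\})\not\models\theta(\alpha)$ for all $\alpha\in\calH$.
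\end{proposition}

\begin{proof}
Let $\calI$ be a model of $\theta(\calJ)$. Interpreting every name $s$ as $\theta(s)^\calI$ gives a model of $\calJ$, and hence of $P$. Thus $\calI\models\theta(P)=Q$. If irredundancy fails for $\alpha$, then $\langle\calJ,\theta,\calH\setminus\{\alpha\}\rangle$ is an analogical CE. \qed
\end{proof}

\begin{example}
Example~\ref{ex:intro} is modelled by the inclusions
\[
\exists\name{publishesIn}.\name{Theory}\sqsubseteq\name{Theorist},\qquad
\exists\name{memberOf}.\exists\name{worksIn}.\name{AI}\sqsubseteq\name{AIExpert}
\]
and the assertions $\name{publishesIn}(\text{Bob},\text{Math})$, $\name{Theory}(\text{Math})$ and $\name{AI}(\text{ML})$. Consider the CQ $(\name{Theorist}(\text{Bob}),\name{AIExpert}(\text{Bob}))$. Let $\theta$ send $\name{Theorist}$ to $\name{AIExpert}$, $\name{Theory}$ to $\name{AI}$, Math to ML, and $\name{publishesIn}$ to $\name{memberOf}\cdot\name{worksIn}$. This analogy shows that $\{\name{publishesIn}(\text{Bob},\text{Math})\}$ is a difference. \qed
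\end{example}

In the terms of \cite{MSNT}, $\calH$ is the fact component and $\theta(\calH)$ is the missing foil component. Their renamings are the analogies that change only $a$ or only $C$. Our definition departs from theirs in two further respects. An axiom counts as true for the foil when it is entailed, even if it is not listed. Also, minimality is imposed afterwards, by preferring small differences, and we do not require $\theta(\calH)$ to be a minimal abductive hypothesis for $Q$.

\section{Word Equations with Kleene Star}\label{sec:words}

It is convenient to present equations and membership constraints by one graph.

\begin{definition}[Word system]
A \emph{word system} $S$ consists of finite disjoint sets $\Gamma$ of \emph{letters} and $\calX$ of \emph{variables}, a finite set $V$ of vertices, a set of \emph{edges} in $V\times(\Gamma\cup\calX)\times V$, and a set of \emph{demands} in $V\times\calX\times V$. We extend a map $\sigma\colon\calX\to\Gamma^+$ to a morphism that fixes all letters. It is a \emph{solution} if for each demand $(p,x,q)$ there is a path from $p$ to $q$ whose label $u$ satisfies $\sigma(u)=\sigma(x)$. Such a path is a \emph{run} for $x$.
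\end{definition}

Paths may repeat edges. For example, a demand $(p,x,p)$ at a vertex whose only edge is a loop labelled $y$ expresses $x\in y^+$.

\begin{theorem}\label{thm:words}
It is decidable, in elementary time, whether a word system has a solution.
\end{theorem}

Let $S^\sigma$ be the graph obtained from $S$ by replacing each variable edge $e=(p,y,q)$ by a path that spells $\sigma(y)$, with fresh inner vertices $(e,j)$ for $0<j<|\sigma(y)|$. A run for $x$ is the same as a path in $S^\sigma$ that spells $\sigma(x)$ and has the required ends. It thus assigns a vertex of $S^\sigma$ to each position of $\sigma(x)$. If the run enters a $y$-edge at position $o$, we speak of an \emph{occurrence} of $y$ at \emph{offset} $o$.

We first solve a periodic special case. This gives a decidable relation ``$S$ reduces to $S'$''. We then show that every solvable system reduces, through systems with boundedly many vertices, to one without variables.

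\subsection{Periodic Solutions}

A variable is \emph{active} if it labels an edge.

\begin{lemma}\label{lem:periodic}
Given $S$ and $\ell$, it is decidable whether $S$ has a solution in which all active variables have $\ell$-periodic values.
\end{lemma}

\begin{proof}
We first make all variables periodic and then pass to arithmetic.

\noindent\textbf{Inactive variables:}
Let $\sigma$ be a solution as in the statement, and let $m$ be the number of variable edges. Call $(e,j)$ \emph{deep} if its distance from both ends of $e$ exceeds $\ell$. At most $N=|V|+2\ell m$ vertices of $S^\sigma$ are not deep. Let $z$ be an inactive variable with $k$ demands, and fix a run for each of them. A position of $\sigma(z)$ is \emph{calm} if none of these runs is at a deep vertex there.

If two calm positions $0<i<i'$ are assigned the same $k$-tuple of vertices, we delete $\sigma(z)[i,i')$. The result is still a solution, since $z$ labels no edge. So we may assume that the calm positions divide $\sigma(z)$ into at most $N^k$ factors. If $i$ is not calm, then $\sigma(z)[i-\ell-1,i+\ell+1)$ lies within an occurrence of an active variable and is $\ell$-periodic. By Fact~\ref{fact:fw}, each factor between consecutive calm positions is therefore $\ell$-periodic.

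Now guess the first $\ell$ and the last $\ell$ letters of each active variable $x$, or all of its letters if there are at most $2\ell$. Replace every $x$-edge by a path made of these letters, with a new variable $x'$ for the middle part if there is one. Add a demand for $x$ between the ends of a disjoint copy of this path. All vertices that were not deep are now vertices of the system. For each inactive $z$, guess the tuples at its calm positions, replace $z$ by one variable per factor, and split its demands accordingly. Then $S$ has a solution as in the statement iff one of the finitely many resulting systems has a solution in which \emph{all} values are $\ell$-periodic.

\noindent\textbf{Arithmetic:}
In such a system, guess for every variable $x$ a word $u_x$ with $1\le|u_x|\le\ell$ such that $\sigma(x)$ is the prefix of $u_x^\omega$ of unknown length $n_x\ge1$. Guess also $\min(n_x,2\ell)$ and $n_x\bmod\ell!$, and record these guesses as linear conditions. Put $n_c=1$ for letters $c$.

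For a demand $(p,x,q)$, form a weighted graph on $V\times\mathbb Z_{|u_x|}$. An edge $(v,y,v')$ of the system yields an edge of weight $n_y$ from $(v,i)$ to $(v',i+n_y)$ whenever $\sigma(y)$ occurs in $u_x^\omega$ at position $i$. By Fact~\ref{fact:fw}, this depends only on the first $\min(n_y,2\ell)$ letters of $\sigma(y)$. Hence the guesses determine the graph. The demand is met iff some path from $(p,0)$ to $(q,n_x\bmod|u_x|)$ has weight $n_x$.

By deleting simple cycles, any path can be shortened to one that visits the same vertices and whose length is at most quadratic in their number. Conversely, cycles on visited vertices can be inserted freely. So the demand is equivalent to a finite disjunction, over the short paths, of the formulas
\[
\exists t_1\dots t_s\,\Bigl(n_x=\lambda_0+t_1+\dots+t_s\ \wedge\ \bigwedge_{j=1}^s\lambda_j\mid t_j\Bigr).
\]
Here $\lambda_0$ is the weight of the short path, and $\lambda_1,\dots,\lambda_s$ are the weights of the simple cycles on its vertices. These are linear terms in the unknowns $n_y$, so Fact~\ref{fact:div} applies. \qed
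\end{proof}

\subsection{Reductions Between Systems}

Fix $\ell\ge1$. A \emph{block} is a non-empty $\ell$-periodic word over the letters of $S$. A \emph{template} $\tau$ for $S$ declares each variable $x$ to be either \emph{kept}, with $\tau_x=u_x\,x\,v_x$, or \emph{dropped}, with $\tau_x=u_x$ non-empty. Here $u_x$ and $v_x$ are sequences of at most $10\ell$ blocks each. Let $S[\tau]$ be the graph in which every $x$-edge is replaced by a path labelled $\tau_x$, with one edge per block. A path in $S[\tau]$ is \emph{ground} if it uses no edge labelled by a variable.

\begin{definition}[Reduction]\label{def:red}
A system $S$ \emph{reduces} to $S'$ if there are a template $\tau$ whose kept variables are the variables of $S'$, a map $h$ from the letters of $S'$ to $\Gamma^+$, and a map $\iota$ from the vertices of $S'$ to those of $S[\tau]$, such that the following hold.
\begin{enumerate}
\item For each variable edge $(p,x,q)$ of $S'$, the triple $(\iota p,x,\iota q)$ is an edge of $S[\tau]$.
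\item For each letter edge $(p,c,q)$ of $S'$, a ground path from $\iota p$ to $\iota q$ spells $h(c)$.
\item Let $(p,x,q)$ be a demand of $S$. If $x$ is dropped, a ground path from $p$ to $q$ spells $u_x$. If $x$ is kept, then $S'$ has a demand $(p',x,q')$ such that ground paths from $p$ to $\iota p'$ and from $\iota q'$ to $q$ spell $u_x$ and $v_x$, respectively.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:sound}
If $S$ reduces to a solvable system, then $S$ is solvable. Given $S$, $S'$ and $\ell$, it is decidable whether $S$ reduces to $S'$.
\end{lemma}

\begin{proof}
Let $\sigma'$ solve $S'$. Put $\sigma(x)=u_x\,h(\sigma'(x))\,v_x$ for kept $x$ and $\sigma(x)=u_x$ for dropped $x$. Read each $y$-edge of $S[\tau]$ as the word $h(\sigma'(y))$. By (1) and (2), a run for $(p',x,q')$ gives a path from $\iota p'$ to $\iota q'$ that spells $h(\sigma'(x))$. By (3), every demand $(p,x,q)$ of $S$ thus has a path from $p$ to $q$ in $S[\tau]$ that spells $\sigma(x)$. Such a path traverses subdivided edges completely, so it is a run in $S$.

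For decidability, enumerate the choices of kept variables, of the numbers of blocks, of $\iota$, and of the demands in (3). For a fixed choice, (1) is checked directly, and the other conditions form a word system. Its graph is $S[\tau]$ without the kept variable edges, with every block regarded as a variable. Each $h(c)$ is an inactive variable with the demands from (2). Each non-empty $u_x$ or $v_x$ is an inactive variable with the demands from (3), and with one more demand on a new path labelled by its blocks. For an empty $u_x$ or $v_x$, condition (3) is an equality of vertices. Since all blocks and no other variables are active, Lemma~\ref{lem:periodic} applies. \qed
\end{proof}

\subsection{Cutting a Solution}

A position $i$ of a word $w$ is \emph{rough} if $2\ell\le i\le|w|-2\ell$ and $w[i-2\ell,i+2\ell)$ is not $\ell$-periodic. It is \emph{special} if it is rough or its distance from an end of $w$ is less than $2\ell$. The first of the following properties is immediate, and the other two follow from Fact~\ref{fact:fw}.
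\begin{description}
\item[(F1)] If $w$ occurs in $w'$ at position $o$ and $2\ell\le j\le|w|-2\ell$, then $j$ is rough in $w$ iff $o+j$ is rough in $w'$.
\item[(F2)] The factor between two consecutive special positions is $\ell$-periodic.
\item[(F3)] No rough position lies between two non-special positions at distance at most $2\ell$. Hence every maximal interval of rough positions, except possibly the first and the last, has at least $2\ell$ elements.
\end{description}

Let $\sigma$ solve $S$, and fix one run per demand. A \emph{cutting} $C$ selects some variables as kept, and for each kept $x$ a set $C_x$ of at least two rough positions of $\sigma(x)$, called \emph{cuts}. Write $a_x=\min C_x$ and $b_x=\max C_x$. For every occurrence of a kept $y$ at offset $o$ in a run for $x$, we require that $x$ is kept and
\begin{equation}\label{eq:cut}
C_x\cap[o+a_y,\,o+b_y]=o+C_y .
\end{equation}
The interval $[o+a_y,o+b_y]$ is the \emph{core} of the occurrence. By \eqref{eq:cut}, it lies within $[a_x,b_x]$. The \emph{removed parts} of a kept variable $y$ are $[0,a_y]$ and $[b_y,|\sigma(y)|]$. Any other variable $y$ has the single removed part $[0,|\sigma(y)|]$.

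A cutting defines a new system $S/C$, together with a solution $\sigma'$ and runs.
\begin{itemize}
\item Its variables are the kept ones. Its letters are the words that lie between consecutive cuts, and $\sigma'(x)$ is the sequence of these words from $a_x$ to $b_x$.
\item An edge $e$ labelled by a kept $y$ becomes the edge $((e,a_y),y,(e,b_y))$, which we again call $e$.
\item Follow each run for a kept $x$ from position $a_x$ to $b_x$, and \emph{stop} at every cut that is not strictly inside a core of this run. A step between consecutive stops is either a core, and hence a variable edge, or a single new letter. In the latter case we add the corresponding letter edge between the two vertices of $S^\sigma$. The resulting path is the new run, and its ends give the new demand.
\item The vertices of $S/C$ are the stops and the ends of its variable edges.
\end{itemize}
By \eqref{eq:cut}, the new runs witness that $\sigma'$ solves $S/C$.

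\begin{lemma}\label{lem:cut}
Each vertex of $S/C$ is a vertex of $S$ or has the form $(e,j)$, where $j$ is a special position in a removed part of the label of $e$. If every removed part contains at most $6\ell+1$ rough positions, then $S$ reduces to $S/C$.
\end{lemma}

\begin{proof}
Suppose a run for $x$ stops at $(e,j)$, in an occurrence of $y$ at offset $o$. Then $o+j$ is rough in $\sigma(x)$, so $j$ is special in $\sigma(y)$ by (F1). It lies in a removed part because stops are not strictly inside cores. The positions $a_y$ and $b_y$ are also special and lie in removed parts.

Under the assumption, a removed part has at most $10\ell+1$ special positions. By (F2), they divide it into at most $10\ell$ blocks. This defines a template $\tau$ such that all vertices of $S/C$ are vertices of $S[\tau]$. Let $\iota$ be the inclusion, and let $h$ send each new letter to the word it stands for. The segments of the old runs outside the cores are the ground paths required in Definition~\ref{def:red}. \qed
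\end{proof}

Repeated cutting leaves more and more vertices on the removed parts of an edge, because different occurrences may be cut at different places. The next lemma chooses the cuts so that only boundedly many of these vertices remain in use.

\begin{lemma}\label{lem:complete}
Let $S$ be a solvable system with vertex set $V$, $n$ variables and $m$ variable edges, and put $\ell=20n+1$. There is a sequence of reductions from $S$ to a system without variables in which every system has at most $|V|+13\ell mn$ vertices.
\end{lemma}

\begin{proof}
Start with any solution and runs. In the current system with its current solution $\sigma$, call $x$ \emph{short} if $\sigma(x)$ has at most $6\ell+1$ rough positions, and \emph{long} otherwise. While there are variables, we apply one of two cuttings.

\noindent\textbf{Step A (some variable is short):}
Keep the long variables, and let $C_x$ consist of all rough positions of $\sigma(x)$. By (F1), this is a cutting. By Lemma~\ref{lem:cut}, it gives a reduction that adds at most $(10\ell+1)m$ vertices.

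\noindent\textbf{Step B (all variables are long):}
Keep all variables. Let $\rho_1<\dots<\rho_s$ be the rough positions of $w=\sigma(x)$, so $s\ge6\ell+2$. For $3\ell<k\le s-3\ell$, the \emph{view} of $\rho_k$ is the pair of words
\[
\bigl(\,w[\rho_{k-3\ell}-2\ell,\ \rho_k),\ \ w[\rho_k,\ \rho_{k+3\ell}+2\ell)\,\bigr).
\]
Other positions have no view. Let $a_x=\rho_{3\ell+1}$ and $b_x=\rho_{s-3\ell}$ be the first and the last position with a view. Let $W$ be the set of the views of $a_x$ and $b_x$, for all variables $x$. Then $|W|\le2n$. Define $C_x$ as the set of positions of $\sigma(x)$ whose view belongs to $W$.

For an occurrence of $y$ at offset $o$ and $a_y\le j\le b_y$, (F1) shows that either $j$ and $o+j$ are both not rough, or they have the same view. So \eqref{eq:cut} holds. Each removed part has $3\ell+1$ rough positions, and Lemma~\ref{lem:cut} gives a reduction.

\begin{claim}
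Fix a variable $y$ in Step B. Let $o$ range over the offsets of all occurrences of $y$, in the runs for all variables $x$, and let $i$ range over the cuts in $C_x$ with $o-\ell\le i<o+a_y$. Then at most $20n$ different words $\sigma(x)[i,o+a_y)$ arise.
\end{claim}

\begin{claimproof}
Let $(u,v)\in W$ be the view of $i$, and let $z$ consist of the last $4\ell$ letters of $uv$. The word $z$ is not $\ell$-periodic. We locate the factor $uv$ around $i$ relative to the occurrence of $y$.
\begin{itemize}
\item It starts before $o$. Otherwise, by (F1), $i$ and the $3\ell$ preceding rough positions would give $3\ell+1$ rough positions of $\sigma(y)$ before $a_y$.
\item It ends no later than the occurrence, since $\sigma(y)$ has at least $3\ell$ rough positions from $a_y$ onwards.
\item Its suffix $z$ starts no earlier than $i+3\ell-2\ell\ge o$.
\end{itemize}
So the part of $uv$ from $o$ onwards is a prefix of $\sigma(y)$, of some length $\lambda\ge4\ell$, and it ends in $z$. The view and $\lambda$ determine $\sigma(x)[i,o+a_y)$. Indeed, $i-o=\lambda-|v|$, and if this number is negative, then $\sigma(x)[i,o)$ is a prefix of $v$.

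It remains to show that each view admits at most $10$ values of $\lambda$. For the largest value $\lambda^*$, the word $\sigma(y)[0,\lambda^*)$ is a suffix of $uv$, and each value $\lambda$ gives a different copy of $z$ in it. We therefore count the copies of $z$ in $uv$. Their midpoints are rough positions of $uv$. They are more than $\ell$ apart, as $z$ is not $\ell$-periodic. By (F1), $uv$ has exactly $6\ell+1$ rough positions, and by (F3) these form at most four maximal intervals. An interval of $t$ positions contains at most $1+(t-1)/(\ell+1)$ midpoints. The total is at most $4+6\ell/(\ell+1)<10$. \hfill$\lozenge$
\end{claimproof}

The mirror image of the claim holds for the right end of $y$, since Step B is symmetric.

\noindent\textbf{Counting vertices:}
Consider a sequence of consecutive Steps B, starting from a system with vertex set $V_0$. We show that each variable edge $e$ has sets $L_e$ and $R_e$ of at most $\ell$ vertices each, with the following properties after every step.
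\begin{description}
\item[(I1)] Every vertex belongs to $V_0$ or to some $L_e$ or $R_e$.
\item[(I2)] Whenever a run visits $p\in L_e$, it continues along fewer than $\ell$ letter edges and then takes $e$. The edge $e$ and the word on these letter edges determine $p$. The mirror image holds for $R_e$.
\end{description}
Initially, $L_e=R_e=\emptyset$. For one step, let $y$ be the label of $e$. Let $L_e'$ consist of the vertices of the new system that lie in $L_e$ or have the form $(e,j)$ with $0<j\le a_y$. Define $R_e'$ symmetrically. Lemma~\ref{lem:cut} gives (I1).

Suppose that a new run for $x$ visits $p\in L'_e$, at the cut $i$. By (I2) or by the form of $p$, the old run enters $e$ at an offset $o$ with $o-\ell<i\le o+a_y$, and if $i<o$, it uses only letter edges from $i$ to $o$. The word $g=\sigma(x)[i,o+a_y)$ determines $p$. If $|g|<a_y$, then $p=(e,a_y-|g|)$. Otherwise $p\in L_e$, and by (I2) it is determined by the prefix of $g$ of length $|g|-a_y$.

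By the claim, there are at most $20n$ non-empty words $g$. The empty word accounts for the source $(e,a_y)$ of the new edge. Hence $|L_e'|\le20n+1=\ell$. Moreover, the new run reaches $e$ along one letter edge for each cut in $[i,o+a_y)$. These cuts give words of different lengths, so by the claim there are at most $20n<\ell$ of them. The new letters on these edges determine $g$, and thus $p$. This proves (I2).

Every step decreases $\sum_x|\sigma(x)|$, so the process reaches a system without variables. No step increases the number of variables or of variable edges. Step A occurs at most $n$ times, and it is the last step. By (I1), the Steps B preceding one Step A add at most $2\ell m$ vertices in total. The number of vertices therefore never exceeds $|V|+n(2\ell m+(10\ell+1)m)\le|V|+13\ell mn$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:words}]
Let $\ell=20n+1$ and $\kappa=|V|+13\ell mn$. Call two letters of a system equivalent if they connect the same pairs of vertices. The \emph{normal form} $\bar S$ retains one letter from each class. Replacing letters by their representatives preserves solutions, paths and $\ell$-periodicity. Hence $S$ is solvable iff $\bar S$ is, and if $S$ reduces to $S'$, then $\bar S$ reduces to $\bar S'$.

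Up to renaming, there are finitely many normal systems with at most $\kappa$ vertices and variables from $\calX$. By Lemma~\ref{lem:sound}, we can compute the reduction relation among them. By Lemmas~\ref{lem:sound} and~\ref{lem:complete}, $S$ is solvable iff a system without variables is reachable from $\bar S$.

Since $\ell$ and $\kappa$ are polynomial, there are doubly exponentially many such systems, each of exponential size. Each test for a reduction produces elementarily many formulas of elementary size. The time bound follows from Fact~\ref{fact:div}. \qed
\end{proof}

\begin{corollary}\label{cor:words}
The following problem is decidable in elementary time. Given words $t_1,\dots,t_k$ and regular expressions $R_1,\dots,R_k$ over $\Gamma\cup\calX$, built with union, concatenation and star, is there $\sigma\colon\calX\to\Gamma^*$ such that $\sigma(t_i)\in\{\sigma(u)\mid u\in L(R_i)\}$ for all $i$?
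\end{corollary}

\begin{proof}
Guess the variables with empty value and erase them. If $t_i$ is now empty, check that $R_i$ accepts the empty word. Otherwise introduce a fresh variable with two demands. One is on a new path labelled $t_i$. The other leads from the initial state to a guessed final state of an $\varepsilon$-free automaton for $R_i$. Apply Theorem~\ref{thm:words}. \qed
\end{proof}

A word equation is the case in which $R_i$ is a single word.

\section{Properties of Analogical Explanations}\label{sec:properties}

We now return to DLs. The \emph{difference problem} asks, given $\calK$, an atomic CQ $(P,Q)$, a set of rigid names and $\calH\subseteq\calA$, whether $\calH$ is a difference for $(P,Q)$.

\begin{theorem}\label{thm:dl}
The difference problem for $\EL$ KBs is decidable in elementary time. Moreover, one can compute all subset-minimal and all cardinality-minimal differences, each with an analogical CE that witnesses it.
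\end{theorem}

\begin{proof}
The second statement follows from the first by testing all subsets of $\calA$ and then enumerating justifications and analogies. For the first, guess a justification $\calJ\supseteq\calH$ and the values of $\theta$ on individual and concept names. Let $\Gamma$ be the set of role names of $\calK$, and write a variable $x_r$ for $\theta(r)$. We need values $\sigma(x_r)\in\Gamma^+$, with $\sigma(x_r)=r$ for rigid $r$, such that the premises $\calK\cup\theta(\calH)$ entail the \emph{goals} $\theta(\calJ)$.

\noindent\textbf{Flattening:}
Replace each goal $E\sqsubseteq F$ by the goal $F(p)$ and the premise $E(p)$, for a fresh individual $p$. This does not affect other goals, since any model can be extended by a disjoint looping point that satisfies all concepts. Unfold the complex concept assertions among the premises into trees of fresh individuals. The assertions among the premises now form a graph $B$. Its vertices carry concept names, and its edges carry role names or variables. We ask whether $\calT$ and the ABox $B^\sigma$ entail the goals.

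\noindent\textbf{Canonical model:}
We recall the standard construction~\cite{BBL,LW}. Let $\Sub$ contain the subconcepts of $\calT$ and the concept names of $\calK$. For $t\subseteq\Sub$, put
\[
\cl(t)=\{E\in\Sub\mid\calT\models\textstyle\bigsqcap t\sqsubseteq E\},\qquad
f_r(t)=\cl(\{\exists r.E\in\Sub\mid E\in t\}),
\]
and let $f_{r_1\cdots r_k}=f_{r_1}\circ\dots\circ f_{r_k}$. Let $\tp$ be the least assignment of $\cl$-closed sets to the vertices of $B^\sigma$ that contains their labels and satisfies $\tp(p)\supseteq f_r(\tp(q))$ for all edges $(p,r,q)$. For $E\in\Sub$, add an element $d_E$ with $\tp(d_E)=\cl(\{E\})$. Add an $r$-edge to $d_E$ from every element whose set contains $\exists r.E$. Interpret concept names according to $\tp$, and call the result $\calI_\sigma$.

By induction on $E\in\Sub$, an element satisfies $E$ iff its set contains $E$. So $\calI_\sigma$ is a model of the premises. Conversely, all concepts in $\tp(p)$ are entailed for $p$, so every model of the premises simulates $\calI_\sigma$. Also, no edge leads from any $d_E$ back to $B^\sigma$. Hence a goal is entailed iff it holds in $\calI_\sigma$.

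The inner vertices of $B^\sigma$ have no labels and one outgoing edge. On the vertices of $B$, the assignment $\tp$ is therefore computable from the functions $f_{\sigma(x)}$. For each function $f$, the language $\{w\mid f_w=f\}$ is regular.

\noindent\textbf{The word system:}
A goal $F(p)$ holds in $\calI_\sigma$ iff the nodes of the tree of $F$ can be mapped to $\calI_\sigma$, with the root going to $p$, so that concept names are respected and each restriction $\exists x$ is matched by a path spelling $\sigma(x)$. On each of these paths, mark the last vertex that lies in $B^\sigma$, if there is one. There are at most $g$ marks, where $g$ is the number of existential restrictions in the goals. Splitting every variable $x$ into pieces $x_1\cdots x_k$ with $k\le g+1$ turns all marked vertices into vertices of a subdivision $B'$ of $B$.

Guess the numbers of pieces and the functions $f_{\sigma(x_i)}$, and compute $\tp$ on $B'$. Let $G$ consist of $B'$, the elements $d_E$, and the edges of the canonical model that lead from these vertices to the elements $d_E$. All the paths above are paths in $G$. Guess the images in $G$ of the nodes of the goals, respecting roots and concept names. Form a word system from $G$, with one demand for each existential restriction in a goal and one for each chain assertion among the goals. On disjoint components, add demands for the equations $x=x_1\cdots x_k$, for the regular conditions on $f_{\sigma(x_i)}$, and for the rigid roles.

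If a suitable $\sigma$ exists, then some guess gives a solvable system. Conversely, for any solution $\sigma$, the graph $G^\sigma$ is part of $\calI_\sigma$, so all goals are entailed. There are elementarily many systems, each of elementary size, and Theorem~\ref{thm:words} decides them. \qed
\end{proof}

Any algorithm for the difference problem must be able to solve all word systems.

\begin{theorem}\label{thm:converse}
Solvability of word systems reduces in polynomial time to the difference problem for concept contrasts in $\EL$. In particular, the difference problem is \textup{\textsc{PSpace}}-hard.
\end{theorem}

\begin{proof}
Let $S$ be a word system. We may assume that $\Gamma\ne\emptyset$, that every variable occurs in an edge or a demand, and that some variable edge is isolated. Regard vertices as individuals and letters as role names, and take a new role name $r_x$ for each variable $x$. Let $I$ be the set of all variable edges and demands, and let $a$ be a fresh individual.

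The ABox contains $c(p,q)$ for every letter edge $(p,c,q)$. For each $e=(p,x,q)\in I$, it also contains $s_e(a,p)$, $r_x(p,q)$ and $M_e(q)$, with fresh names $s_e$ and $M_e$. The TBox consists of
\begin{gather*}
\alpha\colon\ \bigsqcap_{e=(p,x,q)\in I}\exists s_e.\exists r_x.M_e\sqsubseteq C,\qquad\qquad
\bigsqcap_{e\in I}\exists s_e.N_e\sqsubseteq D,\\
\exists c.M_e\sqsubseteq N_e,\qquad\exists c.N_e\sqsubseteq N_e\qquad(c\in\Gamma,\ e\in I).
\end{gather*}
All names except $C$ and the $r_x$ are rigid. Let $\calH$ contain $r_x(p,q)$ for each variable edge $(p,x,q)$.

The fact $C(a)$ has a unique justification $\calJ$, consisting of $\alpha$ and the three assertions for each $e\in I$. The foil $D(a)$ is not entailed, because of the isolated edge. The inclusion $\theta(\alpha)$ is entailed iff $\calT\models\exists\theta(r_x).M_e\sqsubseteq N_e$ for all $e=(p,x,q)\in I$, that is, iff all $\theta(r_x)$ lie in $\Gamma^+$. In that case put $\sigma(x)=\theta(r_x)$. Then $\calK\cup\theta(\calH)$ entails $\theta(r_x)(p,q)$ iff a path from $p$ to $q$ in $S^\sigma$ spells $\sigma(x)$. The other assertions of $\calJ$ are fixed by $\theta$. So $\calH$ is a difference iff $S$ is solvable.

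Word systems without variable edges already express non-emptiness of the intersection of finite automata, which is \textsc{PSpace}-hard~\cite{Kozen}. \qed
\end{proof}

We close with three limits of Theorem~\ref{thm:dl}. The second concerns role hierarchies, which \cite{MSNT} names as a goal for future work.

\begin{theorem}\label{thm:undec}
The difference problem for concept contrasts in $\EL$ becomes undecidable under each one of the following changes.
\begin{enumerate}
\item Analogies may send concept names to arbitrary $\EL$ concepts, while still sending roles to chains.
\item The TBox may contain role inclusions $r\sqsubseteq s$.
\item The analogical CE that witnesses the given set $\calH$ must be irredundant.
\end{enumerate}
\end{theorem}

\begin{proof}
We reduce from Fact~\ref{fact:h10}, using the KB of Theorem~\ref{thm:converse}. A positive integer is represented by the length of a variable, and its intended value is a power of a letter $c$. We write $|x|$ for $|\sigma(x)|$. A linear equation is expressed by demands on disjoint paths, and a divisibility by a demand on a disjoint loop, using auxiliary variables for sums. It remains to express $|y|=|x|^2$, where $x$ and $y$ may be assumed distinct.

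\noindent\textbf{Complex concepts:}
Let $\Gamma=\{c\}$. Require that $|x'|=|x|+1$ and that $|x'|$ divides $|y|+|x|$. Add the inclusions $F\sqsubseteq A$ and $\exists c.F\sqsubseteq F$ with rigid $A,F$. For this equation, take fresh non-rigid concept names $X,Y$ and add
\begin{align*}
\beta_1&\colon X\sqsubseteq\exists r_y.A, & \beta_2&\colon A\sqcap\exists r_x.X\sqsubseteq X,\\
\beta_3&\colon A\sqcap Y\sqsubseteq X, & \beta_4&\colon\exists r_{x'}.Y\sqcap\exists r_x.F\sqsubseteq Y.
\end{align*}
Also add $A(b)$, $c(b,b)$, $c(b',b)$, $X(b)$ and $Y(b')$. Here and below, the new individuals and roles are fresh and rigid.

Next we force the $\beta_i$, $X(b)$ and $Y(b')$ into the justification. For $\beta_i=(E\sqsubseteq E')$, add the assertions $s_i(a,b_i)$ and $E(b_i)$, put $E(b_i)$ into $\calH$, and add the conjunct $\exists s_i.E'$ to the left side of $\alpha$. Likewise add $s_5(a,b)$ and $s_6(a,b')$, and the conjuncts $\exists s_5.X$ and $\exists s_6.Y$. The assertion $E'(b_i)$ can be derived only from $E(b_i)$ and $\beta_i$, and $X(b)$ and $Y(b')$ do not follow from the other axioms. So the justification is again unique. The new conjuncts play no part in deriving $D$, so $\theta(\alpha)$ still says that all $\theta(r_z)$ lie in $c^+$. The additional requirements are exactly that $\theta(\beta_1),\dots,\theta(\beta_4)$, $\theta(X)(b)$ and $\theta(Y)(b')$ are entailed.

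Assume that they are, and let $k=|x|$. For a concept $E$, define $Z(E)=\{v\ge0\mid\calT\models E\sqsubseteq\exists c^v.A\}$. No inclusion creates $c$-edges. So $v\in Z(E)$ iff the tree of $E$ has a $c$-path from the root that has length $v$ and ends in $A$, or has length at least $v$ and ends in $F$. It follows that
\begin{gather*}
Z(A)=\{0\},\qquad Z(E\sqcap E')=Z(E)\cup Z(E'),\qquad Z(\exists c^j.F)=[0,j],\\
Z(\exists c^j.E)=j+Z(E)\quad\text{if }\calT\not\models E\sqsubseteq F.
\end{gather*}
Put $Z_X=Z(\theta(X))$ and $Z_Y=Z(\theta(Y))$. None of $F(b)$, $F(b')$ and $A(b')$ is entailed. Hence neither $\theta(X)$ nor $\theta(Y)$ is subsumed by $F$, and $0\notin Z_Y$. The four inclusions give
\begin{gather*}
|y|\in Z_X,\qquad Z_X\subseteq\{0\}\cup(k+Z_X),\\
Z_X\subseteq\{0\}\cup Z_Y,\qquad Z_Y\subseteq(k+1+Z_Y)\cup[0,k].
\end{gather*}
By the last one, $Z_Y$ contains no multiple of $k+1$. By the first three, $|y|=jk$ for some $j$ with $k,2k,\dots,jk\in Z_Y$, and so $j\le k$. Since $k+1$ divides $(j+1)k$, we get $j=k$.

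Conversely, if $|y|=k^2$, then all requirements are met by
\[
\theta(X)=\bigsqcap_{0\le i\le k}\exists c^{ik}.A,\qquad
\theta(Y)=\bigsqcap_{1\le v\le k^2,\ (k+1)\nmid v}\exists c^v.A .
\]

\noindent\textbf{Role inclusions:}
Let $\Gamma=\{c,c_0,c_1\}$, and add $c\sqsubseteq c_0$ and $c\sqsubseteq c_1$. The proof of Theorem~\ref{thm:converse} changes only in that a $c$-edge on a path now matches any letter. Linear equations on lengths are therefore enforced as before. Require $|x'|=|x|+1$, and for fresh variables $u$ and $t$, add demands for $u$ on automata for
\[
(x\,c_1)^+,\qquad(x'c_0)^*\,x'c_1,\qquad t .
\]
Let $k=|x|$. By the first demand, $k+1$ divides $|u|$, and each letter of $u$ whose index is a multiple of $k+1$ is $c_1$. By the second, $k+2$ divides $|u|$, and each letter whose index is a multiple of $k+2$ is $c_0$, except the last. Thus $|u|$ is the least common multiple $(k+1)(k+2)$, and $|t|=|u|$ by the third demand. The equation $|y|+3k+2=|t|$ yields $|y|=k^2$. Conversely, let $x,x',t$ be powers of $c$ of the intended lengths, and let $u$ carry $c_1$ at the multiples of $k+1$ and $c_0$ elsewhere. This meets all three demands.

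\noindent\textbf{Irredundancy:}
Let $\Gamma=\{c\}$ and $k=|x|+2\ge3$. Require that $k$ and $k+1$ divide $|t|$, and that $|v|+2k+1=|t|$. Add a new vertex with three loops, labelled by variables of lengths $k$ and $k+1$ and by $v$. Irredundancy for the $v$-loop says that $|v|$ is not a non-negative integer combination of $k$ and $k+1$. Sums of $j$ such terms fill the interval $[jk,jk+j]$, so the largest number that is not a combination is $k^2-k-1$. Hence $|t|\le k(k+1)$, and therefore $|t|=k(k+1)$. The equation $|y|+5|x|+6=|t|$ yields $|y|=|x|^2$.

Conversely, the intended values give $|v|=k^2-k-1>k+1$, so none of the three loops follows from the other two. Every other variable edge lies on a disjoint path or single loop, and removing it leaves no non-empty $c$-path between its ends. So the CE is irredundant. \qed
\end{proof}

The third statement concerns a prescribed set $\calH$. If some difference exists, then an irredundant explanation can still be computed, by Theorem~\ref{thm:dl} and Proposition~\ref{prop:basic}. The argument for the third statement also shows that Corollary~\ref{cor:words} fails once negated membership constraints are allowed, even over one letter.

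\section{Concluding Remarks}\label{sec:conclusion}

We have treated the correspondence between the reasons for a fact and a foil as an unknown of the explanation. For atomic questions over $\EL$ KBs, minimal differences remain computable when this correspondence renames individuals and concept names and replaces roles by arbitrary chains. The reason is that word equations stay decidable when their regular constraints may mention the variables. Complex substitutes for concept names, or role inclusions, each make the search undecidable.

\noindent\textit{Future Work.}
Our procedure is not meant for implementation, and the exact complexity is open. A better bound for word systems would also apply to linear equations with divisibility constraints. The proof of Theorem~\ref{thm:undec}(1) relies on the recursive inclusion $\exists c.F\sqsubseteq F$. We do not know whether $\EL$ unification with variables for both concepts and role chains is decidable in the absence of a TBox. It would also be useful to combine analogies with the conflict sets of \cite{MSNT}, in DLs that can express inconsistency.

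\end{document}
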